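\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\MA}{\mathrm{MAoII}}
\allowdisplaybreaks

\title{Threshold Structure of AoII-Optimum Sampling Policies for CTMC Sources Beyond Exponential Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace*{-1.5cm}

\begin{abstract}
We minimize the average age of incorrect information (AoII) of a finite irreducible continuous-time Markov chain (CTMC) under a sampling budget. Feedback is instantaneous, and a packet is dropped if the source changes state during its transmission. For exponential delays and a linear penalty, Cosandal, Akar and Ulukus showed that it is optimum to transmit when the AoII reaches a threshold that depends on the source state and the estimate. We extend this theorem to non-exponential i.i.d.\ delays, and to state-dependent penalties that are continuous, strictly increasing, unbounded and polynomially bounded. For every distribution of positive delays, with unreported packet losses allowed, a deterministic policy of this form is optimum among the policies that never restart a transmission. If the delay has an increasing failure rate, it is optimum among all causal policies. If the hazard rate is continuous and strictly decreasing, it is strictly sub-optimum for every source and every budget. An optimum policy is then obtained by adding a restart threshold on the AoII, which is non-increasing in the elapsed service time. Monotonicity of the hazard rate cannot simply be dropped. There is a two-point delay for which no policy with threshold-triggered transmissions is optimum, and a new-better-than-used delay for which restarts strictly help.
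\end{abstract}

\section{Introduction}
A sensor observes a finite irreducible continuous-time Markov chain (CTMC) $X(t)$ and sends samples of it through a channel with random delay. The monitor's estimate $\hat X(t)$ is the last value it has received. Receptions are acknowledged at once, and a packet in service is dropped when the source leaves the state it reports. Performance is measured by the \emph{age of incorrect information} (AoII) \cite{maatouk}, the time since $X$ and $\hat X$ last agreed. The number of samples per unit time is limited.

Cosandal, Akar and Ulukus \cite{source} studied this system with exponential delays and a linear penalty. Their main theorem states that the optimum is an \emph{estimation- and state-aware transmission} (ESAT) policy. When $\hat X(t)=j$ and $X(t)=i\ne j$, such a policy transmits once the AoII reaches a threshold $\tau_{ji}$. They list general delay distributions, packet erasures and other metrics as future work.

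Without the exponential assumption, the elapsed service time of a packet carries information about its remaining delay. The sensor may then want to \emph{restart}, that is, to replace the packet by a new copy although the source has not moved. Moreover, an early delivery is not always desirable, because it commits the monitor to a value that the source may soon leave. We determine the structure of an optimum policy in the cases below. The first three results hold for every source, every positive budget, and all penalties $f_{ji}(\mathrm{AoII})$ that are non-negative, continuous, strictly increasing, unbounded and polynomially bounded. Competing policies may be randomized and history-dependent, whereas the optimum policies are deterministic and stationary.
\begin{itemize}
\item For \emph{every} distribution of positive i.i.d.\ delays, with unreported losses allowed, an ESAT policy is optimum among the policies without restarts. Given the relative values and the Lagrange multiplier, each threshold is the crossing point of a strictly increasing scalar function (Theorem~\ref{thm:any}).
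\item If the delay has an increasing failure rate, the same policy is optimum among all causal policies (Theorem~\ref{thm:mono}(a)). The theorem of \cite{source} is the case of a constant hazard rate and a linear penalty.
\item If the hazard rate is continuous and strictly decreasing, every policy without restarts is strictly sub-optimum. An optimum policy starts as ESAT does, and restarts when the AoII reaches a second threshold that is non-increasing in the elapsed service time (Theorem~\ref{thm:mono}(b)). This covers hyperexponential and Lomax delays, and the exponential channel with unreported erasures.
\item These conclusions can fail for non-monotone hazard rates, even with the linear penalty (Theorem~\ref{thm:counter}). For one three-state source, two-point delay and budget, no policy that starts transmitting at thresholds $\tau_{ji}$ is optimum, whatever its restart rule. Also, ``increasing failure rate'' cannot be weakened to ``new better than used.''
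\end{itemize}

The proofs cut time at the jumps of the source, which the policy does not influence. Between two jumps, the sensor solves a discounted scheduling problem whose running cost is increasing but may be negative. The main step concerns decreasing hazard rates. We attach an index to each optimum schedule, and prove that it increases with the AoII at which the schedule starts.

Section~\ref{sec:rw} reviews earlier work, and Sections~\ref{sec:pre} and~\ref{sec:sys} set up the model. Section~\ref{sec:opt} contains the optimality theorems, Section~\ref{sec:counter} the counterexamples, and Section~\ref{sec:conc} the conclusions. The longer proofs are in the appendices.

\section{Related Work}\label{sec:rw}
The closest result is Theorem~1 of \cite{source}. We keep its model, apart from the delay distribution and the penalty, and we use its decomposition into synchronization cycles. Our proofs do not rely on that theorem. The same authors later treated discrete-time sources with phase-type delays and nonlinear penalties \cite{dual}. That work optimizes within the class of policies with one threshold per estimate.

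Other structural results for AoII are in discrete time. Chen and Ephremides consider a symmetric binary source with random delay and no sampling budget, without preemption \cite{chen1} and with it \cite{chen2}. Unlike ours, their packets survive source transitions. Luo and Pappas \cite{luo} prove a switching structure for nonlinear costs of consecutive errors over an unreliable slotted channel. Bountrogiannis et al.\ \cite{harq} design multi-threshold policies under hybrid ARQ and leave their optimality open.

Preemption under general delays has been studied more for the age of information (AoI). Banerjee and Ulukus \cite{banerjee} give sufficient conditions for a threshold structure in a slotted model, and Moltafet et al.\ \cite{moltafet} study preemption rules based on the elapsed service time. Li, \.{I}nce and Uysal \cite{li} derive optimality equations for joint sampling and preemption in continuous time. They prove a threshold structure for exponential service and compute the preemption boundary numerically for other distributions. Like them, we describe the decisions between two events by deterministic start times and timeouts. Bedewy, Sun and Shroff \cite{bedewy} recommend against preemption for new-better-than-used service times. Theorem~\ref{thm:counter}(b) shows that this rule is not always optimum for AoII.

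Several ingredients below have known antecedents. The threshold rule \eqref{eq:tau} is a discounted analogue of the AoI sampling rule of Sun and Cyr \cite{suncyr}. First-order conditions on the hazard rate at a timeout, such as \eqref{eq:euler}, are familiar in restart theory \cite{restart}. We also use the vanishing discount method \cite{schal} and Lagrangian relaxation \cite{beutler}.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
We write $y^+=\max(y,0)$ and $\E[Y;A]=\E[Y\mathbf 1_A]$. The letter $C$ denotes a finite constant that may change between lines. A function $g:[0,\infty)\to\mathbb R$ is \emph{admissible} if it is continuous, strictly increasing, tends to infinity, and has at most polynomial growth. It may take negative values. Expressions such as $\ee^{-\sigma r}g(r)$ are zero at $r=\infty$.

\subsection{Delay Distributions}
A delay $D$ takes values in $(0,\infty]$ and satisfies $\Prob(D<\infty)>0$. The event $D=\infty$ is a loss that is not reported to the sensor. Let $\bar F(x)=\Prob(D>x)$ and $\bar F(\infty)=\Prob(D=\infty)$. We use three classes from reliability theory \cite{barlow}.

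\begin{definition}
The delay has an increasing failure rate (IFR) if $\bar F$ is log-concave. It has a strictly decreasing failure rate (strictly DFR) if $\bar F(x)=\exp(-\int_0^x\nu(r)\dd r)$, where the hazard rate $\nu$ is continuous and strictly decreasing on $(0,\infty)$. It is new better than used (NBU) if $\bar F(x+y)\le\bar F(x)\bar F(y)$ for all $x,y\ge0$.
\end{definition}

Exponential, shifted exponential, deterministic, uniform and Erlang delays are IFR, and IFR implies NBU. The strictly DFR class contains Weibull and gamma delays with shape below one, Lomax delays, and all non-degenerate mixtures of exponentials, including $\bar F(x)=p+(1-p)\ee^{-\mu x}$ with $0<p<1$.

\section{System Model}\label{sec:sys}
The source is an irreducible CTMC on $\{1,\dots,N\}$, $N\ge2$, with transition rates $q_{ik}$, holding rates $\sigma_i=\sum_{k\ne i}q_{ik}$, and jump probabilities $\rho_{ik}=q_{ik}/\sigma_i$. Its stationary jump rate is $\bar\sigma$. A \emph{sojourn} is an interval between successive jumps. Initially $\hat X(0)=X(0)$ and the channel is idle.

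The channel holds one packet at a time. Each packet carries the current source state, counts as one sample, and has an independent delay distributed as $D$. Its reception updates $\hat X$ and is acknowledged immediately. As in \cite{source}, the packet in service is dropped when the source jumps. The sensor may also abandon it at any time. A reception takes precedence over a simultaneous abandonment. A packet sent while $X=\hat X$ cannot change the estimate, so we assume that none is sent.

Let $\Delta(t)$ be the AoII, which we also call the \emph{age}. When $\hat X(t)=j$ and $X(t)=i\ne j$, cost accrues at rate $f_{ji}(\Delta(t))$, where $f_{ji}\ge0$ is admissible. We set $f_{ii}=0$. If $S(U)$ counts the samples in $[0,U]$, a policy $\phi$ has
\begin{align}
\MA^\phi=\limsup_{U\to\infty}\frac1U\,\E\int_0^U f_{\hat X(t)X(t)}(\Delta(t))\dd t,\qquad
R^\phi=\limsup_{U\to\infty}\frac{\E S(U)}U .
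\end{align}
Given a budget $b>0$, the problem is
\begin{align}\label{eq:problem}
\min_\phi\ \MA^\phi\quad\text{subject to}\quad R^\phi\le b .
\end{align}

During a sojourn, the sensor learns nothing until a jump or a reception occurs. Its plan for a sojourn can therefore be fixed at the beginning.

\begin{definition}
A schedule from age $t$ is a sequence $\pi=(s_n,x_n)_{n\ge1}$ in $[0,\infty]^2$ with $t\le s_1$ and $s_n+x_n\le s_{n+1}$. As long as there has been no jump or reception, packet $n$ starts at age $s_n$ and is abandoned after the timeout $x_n$. If $s_n=\infty$, there is no $n$th packet.
\end{definition}

The class $\Phi$ of all causal policies consists of the rules that choose a schedule at the beginning of each out-of-sync sojourn, as a measurable function of the past and of independent randomization. The class $\Phi_1$ of \emph{policies without restarts} allows only schedules with $s_2=\infty$. It contains every policy that preempts only at source jumps. A policy is \emph{stationary} if its schedule is a function of the estimate, the source state and the age.

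\begin{definition}
A policy is threshold-triggered if there are $\tau_{ji}\in[0,\infty]$ such that $s_1=\max(t,\tau_{ji})$ in every sojourn that begins at age $t$ with $\hat X=j$ and $X=i\neq j$. It is an ESAT policy if, in addition, it never abandons a packet. It is an ESAT policy with restart thresholds if, instead, there are non-increasing functions $\hat\tau_{ji}:(0,\infty)\to[\tau_{ji},\infty)$ such that a packet with elapsed service time $x$ is replaced as soon as $\Delta\ge\hat\tau_{ji}(x)$.
\end{definition}

\section{Optimum Transmission Policy}\label{sec:opt}
We charge a price $\lambda\ge0$ per sample. We first solve the problem within one sojourn, then link the sojourns by optimality equations, and finally choose $\lambda$ to meet the budget.

\subsection{The Single-Sojourn Problem}
Fix $\sigma>0$ and an admissible $g$. For a schedule $\pi$, let $T\in[0,\infty]$ be the age at reception if the source never jumps. Put
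\begin{align}
K_n=\prod_{m<n}\bar F(x_m),\qquad c(\pi)=\sum_nK_n\ee^{-\sigma s_n},\qquad G(r)=\int_r^\infty \ee^{-\sigma y}g(y)\dd y .
\end{align}
If the sojourn begins at age $t$ and ends at rate $\sigma$, its mean number of samples is $\ee^{\sigma t}c(\pi)$. Among the schedules from $t$ with $c(\pi)<\infty$, we minimize
\begin{align}\label{eq:J}
J(\pi;t)=\int_t^\infty \ee^{-\sigma(r-t)}\,\Prob(T>r)\,g(r)\dd r+\lambda \ee^{\sigma t}c(\pi)=\ee^{\sigma t}\big(G(t)-W(\pi)\big),
\end{align}
where the \emph{gain} of $\pi$ is
\begin{align}\label{eq:W}
W(\pi)=\E G(T)-\lambda c(\pi)=\sum_nK_n\Big(\E[G(s_n+D);D\le x_n]-\lambda \ee^{-\sigma s_n}\Big).
\end{align}
Let $V(t)=\inf_\pi J(\pi;t)$, over the schedules allowed in the policy class under study.

Shifting $t$ and all the $s_n$ by the same amount changes neither $\ee^{\sigma t}c(\pi)$ nor the law of $T-t$. Hence $V$ is non-decreasing. Also, if $\tilde V$ is the value for $\tilde g$ at the same price, then
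\begin{align}\label{eq:lip}
|V(t)-\tilde V(t')|\le\int_0^\infty \ee^{-\sigma r}|g(t+r)-\tilde g(t'+r)|\dd r ,
\end{align}
because this bound holds for each shifted schedule. In particular, $V$ is continuous.

\begin{lemma}\label{lem:one}
For any delay distribution, let
\begin{align}\label{eq:tau}
\tau=\min\big\{s\ge0:\ \E[\ee^{-\sigma D}g(s+D)]\ge\sigma\lambda\big\}<\infty .
\end{align}
Among the schedules from $t$ with at most one packet, the one with $s_1=\max(t,\tau)$ and $x_1=\infty$ is optimum, and its gain is positive.
\end{lemma}

\begin{proof}
A packet that starts at $s$ and is never abandoned has gain $W_1(s)=\E G(s+D)-\lambda\ee^{-\sigma s}$, and
\[
W_1'(s)=-\ee^{-\sigma s}\big(\E[\ee^{-\sigma D}g(s+D)]-\sigma\lambda\big).
\]
The expression in parentheses is continuous, strictly increasing and unbounded in $s$. So $W_1$ increases on $[0,\tau]$ and decreases strictly to zero on $[\tau,\infty)$. It remains to consider a finite timeout $x$. The function $G$ increases while $g<0$ and then decreases to zero. If $G(s+x)\ge0$, then $G\ge0$ beyond $s+x$, and the gain is at most $W_1(s)$. Otherwise $G<0$ on $[s,s+x]$, and the gain is at most zero.
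\end{proof}

The next three lemmas are proved in Appendices~\ref{app:ifr}--\ref{app:lim}.

\begin{lemma}\label{lem:ifr}
If the delay is IFR, the schedule of Lemma~\ref{lem:one} is optimum among all schedules.
\end{lemma}

\begin{lemma}\label{lem:dfr}
Let the delay be strictly DFR and $\lambda>0$. From each age $t$ there is exactly one optimum schedule among all schedules. There are $\tau<\infty$ and a non-increasing $\hat\tau:(0,\infty)\to[\tau,\infty)$, not depending on $t$, such that this schedule is
\[
s_1=\max(t,\tau),\qquad x_n=\min\{x>0:s_n+x\ge\hat\tau(x)\},\qquad s_{n+1}=s_n+x_n .
\]
Its timeouts are finite and strictly decreasing, and $s_n\to\infty$.
\end{lemma}

\begin{lemma}\label{lem:lim}
Let $g_m$ and $g$ be admissible, with $g_m\to g$ locally uniformly under a common polynomial bound, and let $\lambda_m\to\lambda$. Let $\pi_m$ be the optimum schedule from $t$ for $(g_m,\lambda_m)$, with reception age $T_m$.
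\begin{enumerate}
\item[(a)] In the setting of Lemma~\ref{lem:one}, or of Lemma~\ref{lem:dfr} with $\lambda>0$, we have $T_m\to T$ in distribution and $c(\pi_m)\to c(\pi)$, where $\pi$ is the optimum schedule for $(g,\lambda)$. The quantities $\ee^{\sigma t}c(\pi_m)$ have a common polynomial bound in $t$.
\item[(b)] In the setting of Lemma~\ref{lem:dfr} with $\lambda_m\to0$ and $t=0$, we have $c(\pi_m)\to\infty$.
\end{enumerate}
\end{lemma}

\subsection{Optimality Equations}
At the beginning of a sojourn the channel is idle, so the state is the triple $(j,i,t)$ of estimate, source state and age. Write a function of this state as $v_{ji}(t)$, where $v_{ii}(t)=h_i$ is constant. For $i\ne j$, define
\begin{align}\label{eq:g}
g_{ji}(t)=f_{ji}(t)+\sum_{k\ne i}q_{ik}\big(v_{jk}(t)-v_{ik}(0)\big),
\end{align}
and let $J_{ji}$ and $V_{ji}$ be the single-sojourn cost and value for $(\sigma_i,g_{ji},\lambda)$.

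From state $(j,i,t)$, the source jumps to $k$ after a time $r-t$ with density $q_{ik}\ee^{-\sigma_i(r-t)}$. The next value of $v$ is then $v_{jk}(r)$ if $T>r$, and $v_{ik}(0)$ otherwise. Therefore, under schedule $\pi$,
\begin{align}\label{eq:step}
\E\big[\text{penalty}+\lambda\cdot\text{samples}+v(\text{next state})\big]=\sum_{k\ne i}\rho_{ik}v_{ik}(0)+J_{ji}(\pi;t).
\end{align}
With $\eta$ denoting the average cost per sojourn, the optimality equations are thus
\begin{align}\label{eq:acoe}
\eta+h_i=\sum_{k\ne i}\rho_{ik}v_{ik}(0),\qquad v_{ji}(t)=h_i+V_{ji}(t)\quad(i\ne j).
\end{align}
A solution is \emph{regular} if $h_1=0$ and each $v_{ji}$ is continuous, non-decreasing and of polynomial growth. Each $g_{ji}$ is then admissible, so the preceding lemmas apply. The \emph{gap} of an out-of-sync sojourn is $J_{ji}(\pi;t)-V_{ji}(t)\ge0$, and an in-sync sojourn has gap zero. Appendix~\ref{app:avg} proves the following.

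\begin{lemma}\label{lem:exist}
For each of the classes $\Phi_1$ and $\Phi$, and each $\lambda\ge0$, there is a regular solution with $\eta\geq0$. For $\lambda$ in a bounded set, these solutions can be chosen with $\eta$ bounded, and with the $v_{ji}$ locally equicontinuous under a common polynomial bound.
\end{lemma}

\begin{lemma}\label{lem:verify}
Let $(\eta,v)$ be a regular solution for one of the two classes.
\begin{enumerate}
\item[(a)] Let $\phi$ belong to that class, with $R^\phi<\infty$. Let $\Gamma(U)$ be the expected total gap of the sojourns beginning in $[0,U]$, when all starts of $\phi$ after time $U$ are cancelled. Then
\[
\MA^\phi+\lambda R^\phi\ge\bar\sigma\eta+\limsup_{U\to\infty}\Gamma(U)/U .
\]
\item[(b)] Let $\phi$ be stationary, with gaps at most $\epsilon$, and with a mean number of samples per sojourn that is polynomially bounded in the age. Then $\MA^\phi+\lambda R^\phi\le\bar\sigma(\eta+\epsilon)$.
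\item[(c)] The expected number of out-of-sync periods beginning in $[0,U]$ is at least $\alpha U-C$, where $\alpha>0$ and $C$ do not depend on the policy.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:rate}
Consider either (i) $\Phi_1$ with $\lambda\in[0,\infty)$, or (ii) $\Phi$ with a strictly DFR delay and $\lambda\in(0,\infty)$. The regular solution is unique. Let $\phi_\lambda$ use, for each $g_{ji}$, the schedules of Lemma~\ref{lem:one} in case (i) and of Lemma~\ref{lem:dfr} in case (ii). Its sampling rate $R(\lambda)$ is continuous and tends to zero as $\lambda\to\infty$. In case (ii), $R(\lambda)\to\infty$ as $\lambda\to0$.
\end{lemma}

\subsection{Optimality of Threshold Policies}
Both theorems hold for every finite irreducible source, all non-negative admissible penalties $f_{ji}$, and every $b>0$.

\begin{theorem}\label{thm:any}
For every delay distribution, an ESAT policy with finite thresholds solves \eqref{eq:problem} over $\Phi_1$. For some $\lambda\ge0$, its thresholds are
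\begin{align}\label{eq:tauji}
\tau_{ji}=\min\big\{t\ge0:\ \E[\ee^{-\sigma_iD}g_{ji}(t+D)]\ge\sigma_i\lambda\big\},
\end{align}
where $g_{ji}$ comes from the unique regular solution of \eqref{eq:acoe} for $\Phi_1$.
\end{theorem}

\begin{proof}
Use case (i) of Lemma~\ref{lem:rate}. If $R(0)\le b$, take $\lambda=0$. Otherwise take $\lambda$ with $R(\lambda)=b$, which exists by continuity. In both cases $\phi_\lambda$ is feasible and $\lambda R(\lambda)=\lambda b$. Its gaps are zero, so Lemma~\ref{lem:verify} gives, for every feasible $\phi\in\Phi_1$,
\begin{align}\label{eq:dual}
\MA^\phi\ge\bar\sigma\eta-\lambda b\ge\MA^{\phi_\lambda}.
\end{align}
By Lemma~\ref{lem:one}, $\phi_\lambda$ is the ESAT policy with thresholds \eqref{eq:tauji}.
\end{proof}

\begin{theorem}\label{thm:mono}
Consider \eqref{eq:problem} over the class $\Phi$ of all causal policies.
\begin{enumerate}
\item[(a)] If the delay is IFR, the ESAT policy of Theorem~\ref{thm:any} is optimum.
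\item[(b)] If the delay is strictly DFR, an ESAT policy with restart thresholds is optimum. Its thresholds are finite, its sampling rate equals $b$, and its successive timeouts within a sojourn strictly decrease. Its average penalty is strictly below the optimum over $\Phi_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:ifr}, the regular solution for $\Phi_1$ is also a regular solution for $\Phi$. Hence \eqref{eq:dual} holds for every feasible $\phi\in\Phi$.

(b) Case (ii) of Lemma~\ref{lem:rate} gives $\lambda>0$ with $R(\lambda)=b$. Then \eqref{eq:dual} holds over $\Phi$, and Lemma~\ref{lem:dfr} gives the structure of $\phi_\lambda$. For each $g_{ji}$, a best one-packet schedule from age zero exists by Lemma~\ref{lem:one}, and it differs from the unique optimum schedule. So there is $\epsilon>0$ such that every $\phi\in\Phi_1$ has a gap of at least $\epsilon$ in the first sojourn of each out-of-sync period. If $\phi$ is feasible, Lemma~\ref{lem:verify} yields $\MA^\phi\ge\MA^{\phi_\lambda}+\alpha\epsilon$.
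\end{proof}

\begin{remark}
For a binary source with the linear penalty, $g_{ji}(t)=t-\sigma_i(\eta+h_i-h_j)$, and \eqref{eq:tauji} becomes
\begin{align}\label{eq:binary}
\tau_{ji}=\left(\sigma_i(\eta+h_i-h_j)+\frac{\sigma_i\lambda-\E[D\ee^{-\sigma_iD}]}{\E[\ee^{-\sigma_iD}]}\right)^{+}.
\end{align}
\end{remark}

\section{Sub-Optimality under Non-Monotone Hazard Rates}\label{sec:counter}
Theorem~\ref{thm:mono} suggests two extensions: that a threshold-triggered policy is always optimum, and that restarts are useless for NBU delays. Both are false.

\begin{theorem}\label{thm:counter}
Let $f_{ji}(t)=t$ for all $i\ne j$.
\begin{enumerate}
\item[(a)] Let the source be the cycle $1\to2\to3\to1$ with unit rates. Let $D=10^{-4}$ with probability $0.01$, and $D=2$ otherwise. For some $b>0$, the infimum in \eqref{eq:problem} over threshold-triggered policies is strictly larger than the infimum over $\Phi$.
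\item[(b)] For the binary source with unit rates and $b=2$, there is an NBU delay for which a feasible policy with restarts is strictly better than every policy in $\Phi_1$.
\end{enumerate}
\end{theorem}

In (a), the sensor can send one cheap slow packet or a costly fast burst. At a small age the slow packet is preferable. At a somewhat larger age it is better to wait for the burst.

\begin{proof}
In both examples $\bar\sigma=1$. By symmetry, the solution constructed in Lemma~\ref{lem:exist} has all $h_i$ equal.

(a) Use the class $\Phi$, with $\lambda=0.01$, and put $\delta=10^{-4}$. Never transmitting gives average AoII equal to $1$, so $0\le\eta\le1$. Consider the sojourns with $i=j+2$ modulo $3$. By \eqref{eq:g} and \eqref{eq:acoe}, $g_{ji}(t)=t-\eta$. In the following estimates we measure all ages from $\eta$, so that $g(t)=t$ and $G(t)=(t+1)\ee^{-t}$. Let $\Psi(t)$ be the supremum of the gains from $t$. For $t\ge0$, the gap of $\pi$ is at least $\Psi(t)-W(\pi)$.

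For $s\ge0$ we have $G(s+\delta)-\ee^{-s}\le s\ee^{-s}$. Hence, for $s_n\geq0$, the $n$th term of \eqref{eq:W} is at most
\begin{align}\label{eq:cases}
\begin{cases}
-0.01K_n\ee^{-s_n}, & x_n<\delta,\\
0.01K_n\,s_n\ee^{-s_n}, & \delta\le x_n<2,\\
0.01K_n\,s_n\ee^{-s_n}+0.99K_n\,G(s_n+2), & x_n\ge2 .
\end{cases}
\end{align}
In the last two cases, the coefficients $0.01K_n$ and $0.99K_n$ are probabilities of disjoint reception events. Now fix a threshold-triggered policy.

Suppose that its shifted threshold is at least $0.5$, and let $t\in[0,0.05]$. By \eqref{eq:cases}, its gain is at most $\max\{1/\ee,G(2.5)\}<0.37$. Sending one packet at once gives $\Psi(t)\ge G(2.05)-0.01>0.38$. The gap exceeds $0.01$.

Suppose instead that the shifted threshold is below $0.5$, and let $t\in[0.5,0.6]$, so that $s_1=t$. Consider the burst that starts at age $1$ and restarts every $\delta$ time units. It has $\E[T-1]=0.01$ and $\lambda c\le1/\ee$. Since $|G'|\le1/\ee$ on $[0,\infty)$, we get $\Psi(t)\ge0.99/\ee>0.36$. If $x_1<\delta$, the policy's gain is at most $\Psi(t)-0.01\ee^{-0.6}$. Otherwise it is at most $0.01\cdot0.33+0.99\Psi(t)$, because $t\ee^{-t}<0.33$ and $G(t+2)<0.29$. The gap is at least $3\cdot10^{-4}$.

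Both estimates survive the cancellation in Lemma~\ref{lem:verify}(a). In the original time scale, each of the two age intervals lies in $[0,1.6]$ and has length at least $0.05$. Under any policy, an out-of-sync period reaches its second sojourn in the relevant interval with probability at least $0.05\,\ee^{-1.6}\,0.99^{1.6/\delta}$. Indeed, only the short delay can finish by age $1.6$, and at most $1.6/\delta$ packets have time for it. By Lemma~\ref{lem:verify}(a) and (c), there is $\epsilon>0$ such that all threshold-triggered policies of finite rate satisfy $\MA+\lambda R\ge\eta+3\epsilon$.

By the estimate behind \eqref{eq:lip}, there is a stationary policy $\phi$ with all gaps at most $\epsilon$: use one shifted schedule on each of countably many short age intervals. Since $\lambda>0$, its mean number of samples per sojourn is polynomially bounded. So $\MA^\phi+\lambda R^\phi\le\eta+\epsilon$. Take $b=R^\phi+\epsilon/\lambda$. Every feasible threshold-triggered policy then has $\MA\ge\eta+3\epsilon-\lambda b\ge\MA^\phi+\epsilon$.

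(b) Let $a=0.05$, $\chi(r)=(\min\{r,a-r\})^+$ and $\bar F(r)=\ee^{-r+\chi(r)}$. This is a survival function. As $\chi(r)/r$ is non-increasing, $\chi$ is subadditive and the delay is NBU.

Take $\lambda=0$ and the class $\Phi_1$. The smallest average AoII in $\Phi_1$ is $\eta$. By \eqref{eq:binary}, it is attained with the threshold $\tau=(\eta-m)^+$, where
\[
m=\frac{\E[D\ee^{-D}]}{\E[\ee^{-D}]}\ge\int_a^\infty r\ee^{-2r}\dd r>0.2 .
\]
Under this policy the intervals between synchronizations are i.i.d., with mean length at most $2$. Since $\bar F(r)\ge\ee^{-r}$, each accumulates a mean penalty of at least $1/4$. Thus $\eta\ge1/8$, and so $\tau+2a<\eta$.

Now restart once, at elapsed service time $a$. For $r\ge a$, this changes $\Prob(T>\tau+r)$ from $\ee^{-r}$ to $\ee^{-r+\chi(r-a)}$. The probability increases for $a<r<2a$, where $g(\tau+r)=\tau+r-\eta<0$, and is unchanged elsewhere. Hence $J(\pi;0)$ strictly decreases. The mean penalty of an interval minus $\eta$ times its mean length equals $J(\pi;0)-\eta$. This was zero and is now negative, so the new average AoII is below $\eta$. The new policy sends at most two packets per sojourn and is therefore feasible.
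\end{proof}

\section{Conclusions}\label{sec:conc}
For admissible penalties, ESAT is optimum among policies without restarts for every delay distribution, and among all causal policies for IFR delays. For strictly DFR delays restarts are necessary, and an optimum policy triggers them by a monotone threshold. No randomization is needed to meet the budget in any of these cases. The counterexamples show that some assumption on the delay is required, but they do not identify every distribution for which thresholds are optimum. We have assumed instantaneous feedback and the dropping of packets at source jumps throughout. Removing these assumptions, and bounding the complexity of computing the thresholds, are left open.

\section*{Appendices}
\appendix

\section{Proof of Lemma~\ref{lem:ifr}}\label{app:ifr}
Let $\Psi_1(t)=\max_{s\ge t}W_1(s)$, with $\Psi_1(\infty)=0$. This function is non-negative and non-increasing. It suffices to prove, for all $s$ and $x$, that
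\begin{align}\label{eq:onestep}
\E[G(s+D);D\le x]-\lambda\ee^{-\sigma s}+\bar F(x)\Psi_1(s+x)\le\Psi_1(s).
\end{align}
Indeed, the $n$th term of \eqref{eq:W} is then at most $K_n\Psi_1(s_n)-K_{n+1}\Psi_1(s_{n+1})$, so $W(\pi)\le\Psi_1(t)$. The inequality is immediate if $\bar F(x)\in\{0,1\}$, so assume $0<\bar F(x)<1$.

The function $\Lambda=-\log\bar F$ is convex. Hence $\gamma(y)=\sup\{r\geq0:\Lambda(r)\le y\}$ is finite, non-negative, non-decreasing and concave. Let $\xi$ be a unit exponential variable and $y_0=\Lambda(x)>0$. Then $\gamma(y_0)=x$, the variable $\gamma(\xi)$ has the law of $D$, and $Y=\gamma(y_0+\xi)$ has the law of $D$ given $D>x$.

Put $Z=\ee^{-\sigma(s+Y)}g(s+Y)$. There is $\xi_0\in[0,\infty]$ such that $Z\le0$ for $\xi<\xi_0$ and $Z\ge0$ for $\xi>\xi_0$. For a bounded non-decreasing function $k$, this gives
\begin{align}\label{eq:sign}
\E[Zk(\xi)]\ge k(\xi_0)\,\E Z ,
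\end{align}
and the inequality is reversed if $k$ is non-increasing.

\emph{Case 1: $\E Z\ge0$.} For $z\ge0$, let $H=z+\gamma(y_0)+\gamma(\xi)-\gamma(y_0+\xi)$. By concavity, $H$ is non-negative and non-decreasing in $\xi$. Since $g$ is increasing,
\[
G(s+Y)-G(s+Y+H)\ge Z\,(1-\ee^{-\sigma H})/\sigma .
\]
The right side has non-negative mean by \eqref{eq:sign}. As $Y+H=x+z+\gamma(\xi)$, we get $\E G(s+Y)\ge W_1(s+x+z)$ for all $z\geq0$. Thus $\E G(s+Y)\ge\Psi_1(s+x)$, and the left side of \eqref{eq:onestep} is at most $W_1(s)$.

\emph{Case 2: $\E Z<0$.} Since $Y\ge x$, we have $g(s+x)<0$, so $G$ increases on $[s,s+x]$. The right derivative $\gamma'$ is bounded, non-negative and non-increasing on $[y_0,\infty)$. Integration by parts against the exponential density, and the reverse of \eqref{eq:sign}, give
\[
\E G(s+Y)-G(s+x)=-\E[Z\gamma'(y_0+\xi)]\ge0 .
\]
Therefore $\E[G(s+D)\mid D\le x]\le G(s+x)\le\E[G(s+D)\mid D>x]$, and so the first of these is at most $\E G(s+D)$. The left side of \eqref{eq:onestep} is then at most $(1-\bar F(x))W_1(s)+\bar F(x)\Psi_1(s+x)\le\Psi_1(s)$. \qed

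\section{Proof of Lemma~\ref{lem:dfr}}\label{app:dfr}
Here $\nu>0$, and $\bar F$ is continuous and positive on $[0,\infty)$. Put $w(r)=\ee^{-\sigma r}\bar F(r)$.

\paragraph{Step 1: Existence.}
The schedules from $t$ form a compact set in the product topology, and $c$ is lower semicontinuous on it. A schedule with non-negative gain satisfies
\begin{align}\label{eq:cbound}
\lambda c(\pi)\le\sup_{r\ge t}|G(r)| .
\end{align}
On a set $\{c\le C\}$ we have $K_n\ee^{-\sigma s_n}\le C/n$, because these terms are non-increasing. Let $\psi$ be continuous with $\psi(r)=O(\ee^{-\sigma r/2})$. Each term of
\[
\E\psi(T)=\sum_nK_n\E[\psi(s_n+D);D\le x_n]
\]
is continuous in $\pi$. The remainder from $n$ onwards is $O(K_n\ee^{-\sigma s_n/2})=O(n^{-1/2})$, uniformly on $\{c\le C\}$. Hence $\E\psi(T)$ is continuous on this compact set. Taking $\psi=G$ shows that $W$ is upper semicontinuous there, so an optimum schedule exists.

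\paragraph{Step 2: First-order conditions.}
Let $\pi$ be optimum from $t$, and write $s=s_1$, $x=x_1$ and $s'=s+x$. Since the optimum gain is positive, $s<\infty$. The schedule is also optimum from $s$. We have $x>0$, as otherwise the first packet could be deleted at a profit.

We also have $x<\infty$. Otherwise, replace the packet at elapsed service time $y$ by one that is never abandoned. This changes $J(\pi;s)$ by
\[
w(y)\left[\lambda-\int_0^\infty\ee^{-\sigma r}g(s+y+r)\left(\frac{\bar F(y+r)}{\bar F(y)}-\bar F(r)\right)\dd r\right].
\]
The difference in parentheses is positive and increasing in $y$. Since $g\to\infty$, the change is negative for large $y$, which is impossible.

The tail $\pi'=(s_n,x_n)_{n\ge2}$ is optimum from $s'$, since it is reached with positive probability. Define
\[
\ell(\pi)=\E[\ee^{-\sigma T}g(T)]-\sigma\lambda c(\pi).
\]
Shifting all starts by $\epsilon$ gives the gain $\E G(T+\epsilon)-\lambda\ee^{-\sigma\epsilon}c(\pi)$, whose derivative at zero is $-\ell(\pi)$. Hence
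\begin{align}\label{eq:shift}
\ell(\pi)\ge0,\quad\text{with equality if } s_1>t .
\end{align}
Put $L=\ee^{\sigma s}\ell(\pi)$ and $L'=\ee^{\sigma s'}\ell(\pi')$, both non-negative. Conditioning on the first packet gives
\begin{align}
V(s)&=\lambda+\int_0^xw(r)g(s+r)\dd r+w(x)V(s'),\label{eq:V}\\
L&=-\sigma\lambda+\int_0^xw(r)\nu(r)g(s+r)\dd r+w(x)L'.\label{eq:L}
\end{align}
Next, change $x$ to $x+\epsilon$ and shift $\pi'$ by $\epsilon$, which is allowed for small $\epsilon$ of either sign. The derivative of the gain at zero is $\bar F(x)\big[\nu(x)(G(s')-W(\pi'))-\ell(\pi')\big]$. It must vanish, so
\begin{align}\label{eq:euler}
L'=\nu(x)V(s').
\end{align}
Thus $V(s')\ge0$. If $V(s')=0$, then $L'=0$, and \eqref{eq:L} forces $g(s')>0$. This implies $V(s')=J(\pi';s')>0$, a contradiction. So $V(s')>0$ and $L'>0$, and \eqref{eq:shift} gives $s_2=s'$.

The same conclusions hold for every tail of $\pi$. Moreover $s_n\to\infty$. Otherwise $s_n$ would converge and $x_n\to0$, and \eqref{eq:V} with the continuity of $V$ would give $\lambda=0$.

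\paragraph{Step 3: Positivity and a bound on the timeouts.}
For $y\ge0$, let
\[
u(y)=V(s)-\lambda-\int_0^yw(r)g(s+r)\dd r,\qquad\text{so that}\qquad u(x)=w(x)V(s')>0 .
\]
We claim that $u>0$ on $[0,x]$. This is clear if $g(s)\ge0$. Otherwise, let $y_0>0$ be the smaller of $x$ and the zero of $g(s+\cdot)$. Then $(\nu(r)-\nu(y_0))g(s+r)\le0$ on $(0,x]$, and $\nu(x)\le\nu(y_0)$. By \eqref{eq:V}--\eqref{eq:euler},
\[
0<L+\sigma\lambda\le\nu(y_0)\,u(0).
\]
As $u$ increases on $[0,y_0]$ and decreases on $[y_0,x]$, the claim follows. In particular, $V(s)>0$.

For $0<a<x$, split the first packet into two consecutive packets with timeouts $a$ and $x-a$. For $r\in[a,x]$, this multiplies $\Prob(T>s+r)$ by $\varrho(r)=\bar F(a)\bar F(r-a)/\bar F(r)$, which decreases strictly from $\varrho(a)=1$. The cost $J(\pi;s)$ changes by
\[
\lambda w(a)+\int_a^x(\varrho(r)-1)w(r)g(s+r)\dd r+(\varrho(x)-1)u(x)=\lambda w(a)+\int_a^xu\dd\varrho .
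\]
Optimality gives $\int_a^xu\,|\mathrm d\varrho|\le\lambda$. Suppose that $x\ge5a$. If $g(s+2a)<0$, then $u\ge-g(s+2a)\int_0^aw$ on $[a,2a]$. If $g(s+3a)>0$, then $u\ge g(s+3a)\int_{4a}^{5a}w$ on $[3a,4a]$. Hence there is $C_a<\infty$, depending only on $a$, $\sigma$ and $\bar F$, such that
\begin{align}\label{eq:split}
x\ge5a\quad\Longrightarrow\quad\max\{-g(s+2a),\,g(s+3a)\}\le C_a\lambda .
\end{align}
Applied to the tails of $\pi$, this shows that $x_n\to0$.

\paragraph{Step 4: Comparing two optimum schedules.}
Define the \emph{index} of an optimum schedule by $\theta(\pi)=L/V(s)\ge0$. By \eqref{eq:euler}, $\theta(\pi')=\nu(x)$. For $\kappa>0$, set
\[
B(s,\kappa)=\kappa\,(V(s)-\lambda)-\sigma\lambda+\int_0^\infty w(r)\,(\nu(r)-\kappa)^+g(s+r)\dd r .
\]
Equations \eqref{eq:V}--\eqref{eq:euler} give $L=B(s,\nu(x))$. At $\kappa=\nu(y)$, the derivative of $B(s,\kappa)$ in $\kappa$ is $u(y)$. This is positive for $y\le x$, and at most $M=\sup_{y\ge x}u(y)\in(0,\infty)$ for $y\ge x$. Therefore
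\begin{align}\label{eq:B1}
B(s,\nu(y))\ge L-M\,(\nu(x)-\nu(y))^+\qquad(y>0).
\end{align}
If $g(s')\ge0$, then $M=u(x)=w(x)V(s')$.

Let $\tilde\pi$ be another optimum schedule, with first start $\tilde s\ge s$ and first timeout $\tilde x$. Call it \emph{rising} if $\theta(\tilde\pi)\le\nu(\tilde x)$, that is, if its index is at most that of its tail. In that case, since $g$ is increasing and $V$ is non-decreasing,
\[
\theta(\tilde\pi)V(\tilde s)-B(s,\nu(\tilde x))=B(\tilde s,\nu(\tilde x))-B(s,\nu(\tilde x))\ge\nu(\tilde x)\big(V(\tilde s)-V(s)\big)\ge\theta(\tilde\pi)\big(V(\tilde s)-V(s)\big).
\]
Thus, for rising $\tilde\pi$,
\begin{align}\label{eq:B2}
\theta(\tilde\pi)V(s)\ge B(s,\nu(\tilde x)),\quad\text{with strict inequality if }\tilde s>s .
\end{align}

\paragraph{Step 5: The index is strictly increasing.}
Let $\underline\theta(s)$ be the infimum of the indices of all optimum schedules whose first start is at least $s$. It suffices to take this infimum over rising schedules. Indeed, the timeouts of an optimum schedule tend to zero, so the indices of its successive tails cannot decrease forever. The first rising one, counting the schedule itself, has an index no larger than the original.

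Define $e(\pi)=L-\underline\theta(s)V(s)\in[0,L]$, and let $\tilde\pi$ be rising with $\tilde s\ge s$. If $\tilde x>x$, its tail starts after $s'$, so $\nu(\tilde x)\ge\underline\theta(s')$. In every case, therefore,
\[
(\nu(x)-\nu(\tilde x))^+\le\theta(\pi')-\underline\theta(s')=e(\pi')/V(s').
\]
Combining \eqref{eq:B1} with \eqref{eq:B2} and taking the infimum over $\tilde\pi$ gives
\begin{align}\label{eq:contract}
e(\pi)\le\frac{M}{V(s')}\,e(\pi').
\end{align}
Let $\pi^{(n)}$ be the tail that begins with packet $n$, and choose $n$ with $g(s_n)\ge0$. From there on, the factors in \eqref{eq:contract} are $w(x_n),w(x_{n+1}),\dots$. For $k>n$ we obtain
\[
K_n\ee^{-\sigma s_n}e(\pi^{(n)})\le K_k\ee^{-\sigma s_k}e(\pi^{(k)})\le\ell(\pi^{(k)})\le\sup_{r\ge s_k}\ee^{-\sigma r}g(r).
\]
The right side tends to zero as $k\to\infty$, so $e(\pi^{(n)})=0$. Finitely many further applications of \eqref{eq:contract} give $e(\pi)=0$.

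Thus the index depends only on the first start. We write it as $\theta(s)$. It equals $\underline\theta(s)$ and is non-decreasing, so every optimum schedule is rising.

Let $\tilde s\ge s$ again. If $\tilde x>x$, then $\nu(\tilde x)=\theta(\tilde s+\tilde x)\ge\theta(s+x)=\nu(x)$, which is impossible. Hence $\tilde x\le x$. Taking $\tilde s=s$ shows that the first start determines the first timeout, and by induction the entire schedule. For $\tilde s>s$, \eqref{eq:B1} and \eqref{eq:B2} give $\theta(\tilde s)V(s)>L$. So $\theta$ is strictly increasing.

\paragraph{Step 6: The thresholds.}
Let $\tau$ be the first start of an optimum schedule from zero, and let $s_1$ be that of any optimum schedule from $t$. If $s_1<\tau$, then $\tau>0$, and \eqref{eq:shift} gives $\theta(s_1)<\theta(\tau)=0$, which is impossible. If $s_1>\max(t,\tau)$, then $\theta(\tau)<\theta(s_1)=0$, which is also impossible. Hence $s_1=\max(t,\tau)$. The optimum schedule is therefore unique, and $\theta$ is defined on all of $[\tau,\infty)$.

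Put
\[
\hat\tau(x)=\inf\{t\ge\tau:\theta(t)\ge\nu(x)\}.
\]
This function is non-increasing. It is finite because $\theta(s_{n+1})=\nu(x_n)$ and $x_n\to0$. The same identity gives $\hat\tau(x_n)=s_n+x_n$, and shows that the $x_n$ strictly decrease. Finally, for $x<x_n$ we have $s_n+x<\hat\tau(x_n)\le\hat\tau(x)$. \qed

\section{Proof of Lemma~\ref{lem:lim}}\label{app:lim}
Let $G_m$ and $W^{(m)}$ correspond to $(g_m,\lambda_m)$. Then $G_m\to G$ uniformly.

(a) In the setting of Lemma~\ref{lem:one}, the thresholds \eqref{eq:tau} converge, because the limiting function in \eqref{eq:tau} is strictly increasing. The claims follow, with $\ee^{\sigma t}c(\pi_m)\le1$.

In the setting of Lemma~\ref{lem:dfr}, inequality \eqref{eq:cbound} gives the polynomial bound. It also places $\pi$ and all $\pi_m$ in one compact set $\{c\le C\}$, on which $W^{(m)}\to W$ uniformly. By upper semicontinuity, every limit point of $(\pi_m)$ maximizes $W$, so $\pi_m\to\pi$ by uniqueness. Step~1 of Appendix~\ref{app:dfr}, with compactly supported $\psi$, gives $T_m\to T$ in distribution on $[0,\infty]$. Both $\E G_m(T_m)$ and the optimum gains converge to their values for $\pi$. Since $\lambda>0$, so does $c(\pi_m)$.

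(b) Let $\tau_m$ and $y_m$ be the first start and first timeout of $\pi_m$. Sending one packet at a fixed age where $g>0$ shows that $\liminf W^{(m)}(\pi_m)>0$. Since $W^{(m)}(\pi_m)\le\sup_{r\ge\tau_m}|G_m(r)|$, the $\tau_m$ are bounded. Suppose that $y_m\ge5a>0$ along a subsequence on which $\tau_m\to\tau$. Then \eqref{eq:split} gives $g(\tau+2a)\ge0\ge g(\tau+3a)$, a contradiction. So $y_m\to0$. As later timeouts are shorter, $c(\pi_m)\ge\ee^{-\sigma\tau_m}/(1-w(y_m))\to\infty$. \qed

\section{Proofs of Lemmas~\ref{lem:exist}--\ref{lem:rate}}\label{app:avg}
We begin with a bound that holds for every policy. The estimate changes only at a synchronization. So the age is at most the largest, over $j$, of the time since the source last visited $j$, counted from zero if there was no visit. Hitting times of a finite irreducible chain have exponential tails, both in time and in number of jumps. Hence every moment of the age is bounded uniformly over policies, over deterministic times $U$, over the $n$th jump epoch for all $n$, and over the first jump epoch after $U$.

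\paragraph{Proof of Lemma~\ref{lem:exist}.}
Discount the cost of the $n$th sojourn by $\beta^n$, where $0<\beta<1$, and let $v^\beta$ be the optimum cost, with $h^\beta_i=v_{ii}^\beta$. The optimum cost of a Borel decision model with non-negative costs satisfies the Bellman equation \cite[Ch.~9]{bertsekas}. By the computation in \eqref{eq:step}, this equation reads
\begin{align}\label{eq:disc}
h_i^\beta=\beta\sum_{k\ne i}\rho_{ik}v^\beta_{ik}(0),\qquad v_{ji}^\beta(t)=h^\beta_i+V_{ji}^\beta(t).
\end{align}
Here $V^\beta_{ji}$ is the single-sojourn value for \eqref{eq:g}, with $v$ replaced by $\beta v^\beta$.

Choose $p\geq1$ with $f_{ji}(t)\le C(1+t)^p$, and let $\zeta_j$ be the time at which the source, started in $i$, hits $j$. The following bounds are uniform in $\beta$ and in bounded $\lambda$.
\begin{enumerate}
\item Never transmitting gives $0\le(1-\beta)h_k^\beta\le C$.
\item Use the same decisions, shifted in age, from ages $t\le t'$. The costs differ only until the first synchronization, which occurs by time $\zeta_j$. Hence
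\[
0\le v^\beta_{ji}(t')-v^\beta_{ji}(t)\le\E\int_0^{\zeta_j}\big(f_{jX(r)}(t'+r)-f_{jX(r)}(t+r)\big)\dd r .
\]
\item Send one packet at the beginning of each sojourn in $k$, until the system is synchronized at $k$. Each attempt succeeds with probability $\E\ee^{-\sigma_kD}>0$, so the time and the number of samples needed have exponential tails. Hence $v^\beta_{ji}(t)\le h_k^\beta+C(1+t)^p$ for all $j,i,k$, including $j=i$.
\item Let $n_j$ be the number of jumps up to $\zeta_j$. Ignoring all costs before the first synchronization, and using the first bound,
\[
v^\beta_{ji}(t)\ge\E[\beta^{n_j}]\min_kh_k^\beta\ge\min_kh_k^\beta-C\,\E n_j .
\]
\end{enumerate}
Thus the functions $v^\beta-h_1^\beta$ are locally equicontinuous, with a common polynomial bound. By the Arzel\`a--Ascoli theorem, along some sequence $\beta\to1$ they converge locally uniformly to a function $v$, and $(1-\beta)h_1^\beta\to\eta$. By \eqref{eq:lip}, the limit of \eqref{eq:disc} is \eqref{eq:acoe}. The bounds pass to the limit. \qed

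\paragraph{Proof of Lemma~\ref{lem:verify}.}
Let $n(U)$ count the sojourns beginning in $[0,U]$, so that $\E n(U)=\bar\sigma U+O(1)$. Whether a sojourn is among them is known when it begins. Sum \eqref{eq:step} over these sojourns and use \eqref{eq:acoe}. The values of $v$ telescope, and the last one has bounded mean by the moment bound. The expected total cost of these sojourns therefore equals
\begin{align}\label{eq:tele}
\bar\sigma\eta\,U+\E[\text{their total gap}]+O(1).
\end{align}
In (a), cancellation leaves the cost on $[0,U]$ unchanged, and the rest of the last sojourn has expected cost $O(1)$. Dividing by $U$ proves the claim.

Following \cite{source}, a \emph{cycle-$j$} runs from a synchronization at $j$ to the next synchronization. It contains exactly one out-of-sync period, and it ends no later than the return of the source to $j$. Its conditional mean length is thus bounded uniformly over policies. Summing these lengths over the cycles beginning in $[0,U]$ proves (c).

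Under the policy in (b), the cycles form a finite-state Markov renewal process with finite mean rewards. Hence both averages exist as limits. Costs are non-negative, so \eqref{eq:tele} bounds the expected cost on $[0,U]$ from above, which proves (b). \qed

\paragraph{Proof of Lemma~\ref{lem:rate}.}
Fix a regular solution $(\eta,v)$ and its policy $\phi_\lambda$. Lemma~\ref{lem:verify} shows that $\bar\sigma\eta$ is the optimum Lagrangian cost, so $\eta$ is unique. For cycle-$j$ under $\phi_\lambda$, let $c_j$ be the mean number of samples, $d_j$ the mean length, and $p_{ji}$ the probability of ending in synchronization at $i$. The thresholds are finite, so $p_{ji}>0$ whenever $q_{ji}>0$. Thus $(p_{ji})$ is irreducible.

Let $\tilde v$ be another regular solution, and put $z=\tilde v-v$. By \eqref{eq:step} and \eqref{eq:acoe}, $z(\text{state})\le\E z(\text{next state})$ under $\phi_\lambda$, and $z_{ii}=\sum_{k\neq i}\rho_{ik}z_{ik}(0)$. Iterate this inequality up to the next synchronization, which is justified by polynomial growth and the exponential tail of $\zeta_j$. It follows that $z_{ji}(t)$ is at most the mean of $z_{kk}$, where $k$ is the next synchronization value. In particular, $z_{jj}\le\sum_kp_{jk}z_{kk}$. By irreducibility, $z_{jj}=z_{11}=0$ for all $j$. Hence $z\le0$, and exchanging the two solutions gives $z=0$.

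Now let $\lambda_m\to\lambda$ within the stated range. By Lemma~\ref{lem:exist}, every subsequence of the corresponding solutions has a locally uniformly convergent subsequence. By Lemma~\ref{lem:lim}(a), its limit solves \eqref{eq:acoe} at $\lambda$. By uniqueness, the whole sequence converges, and so do the $g_{ji}$.

To pass to the sampling rate, consider an excursion of the source away from $j$. Let its $n$th sojourn be in state $i_n$ and begin at time $t_n$, with $t_1=0$. Let $\pi_n$ be the schedule of $\phi_\lambda$ at $(j,i_n,t_n)$, with reception age $T_n$. Given the excursion, the cycle reaches sojourn $n$ with probability $\prod_{l<n}\Prob(T_l>t_{l+1})$. The quantities $c_j$, $d_j-1/\sigma_j$ and $p_{ji}$ for $i\ne j$ are the expected sums, over the excursion, of this product multiplied respectively by
\[
\ee^{\sigma_{i_n}t_n}c(\pi_n),\qquad
\frac{1-\E\ee^{-\sigma_{i_n}(T_n-t_n)}}{\sigma_{i_n}},\qquad
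\mathbf 1_{\{i_n=i\}}\,\E\ee^{-\sigma_{i_n}(T_n-t_n)} .
\]
In these factors, probabilities and expectations are over the delays only. Holding times have continuous distributions, so Lemma~\ref{lem:lim}(a) gives almost sure convergence of every term as $\lambda_m\to\lambda$. Its polynomial bound permits dominated convergence. Hence $c_j$, $d_j$ and $p_{ji}$ are continuous in $\lambda$. By irreducibility, so are the stationary vector $\omega$ of $(p_{ji})$ and
\[
R(\lambda)=\frac{\sum_j\omega_jc_j}{\sum_j\omega_jd_j}.
\]

Comparison with never transmitting gives $\lambda R(\lambda)\le\bar\sigma\eta\le C$, so $R(\lambda)\to0$ as $\lambda\to\infty$. Finally, let $\lambda_m\to0$ in case (ii). Every subsequence has a further subsequence along which each $g_{ji}$ converges. The limit is $f_{ji}$ plus a continuous non-decreasing function of polynomial growth, so it is admissible. Lemma~\ref{lem:lim}(b) gives $c_j\to\infty$ for every $j$, while the $d_j$ stay bounded. Therefore $R(\lambda_m)\to\infty$. \qed

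\end{document}
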